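\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\bf A Short Proof of the Equivalence Theorem for\\
Dependent Normalized Random Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the Equivalence Theorem of Chen,
Buntine and Ding for chains of Normalized Random Measures (NRMs) built
by subsampling, point transition and superposition. We first recall
completely random measures (CRMs) and the three operations. The theorem
then follows from three identities, obtained by following each point
from its birth. The only fact needed about Poisson processes is their
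generating functional, which we derive from the definition. The same
proof removes the assumption of a constant subsampling rate. Finally,
we show that the components in the theorem's mixture formula must be
the subsampled NRMs: with the original NRMs, as the formula is printed,
it fails even in distribution.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the main theorem of Chen, Buntine and
Ding~\cite[Section~5.2]{CBD12}. At each time step a random measure is
subsampled, its points are moved, and an independent random measure is
added. The theorem says that doing this to NRMs gives the same result
as doing it to CRMs and normalizing at the end. It also writes the
result as a mixture with one component for each birth time. It is the
basis of the dynamic topic model of~\cite{CDB12}.

Dependent nonparametric priors were put in a general framework by
MacEachern~\cite{Mac99}. Lin {\it et al.}~\cite{LGF10} built a chain of
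Dirichlet processes from the subsampling, transition and superposition
theorems for Poisson processes, and \cite{CBD12} extends their
construction to the NRMs of~\cite{RLP03}. Related models based on
subsampling appear in~\cite{FFRW12,CRBT13}, and \cite{FW12} is a survey.

The proof in~\cite{CBD12} is the only one we know of. It quotes a
series representation of Poisson random measures, commutes subsampling
with transition, and iterates by induction. It then applies a separate
lemma on subsampled L\'evy measures, derived by a limit over
partitions, and treats the NRM chain by a further induction. One can
shorten this by quoting the three Poisson theorems, as
in~\cite{LGF10}, or the marking and mapping theorems, as
in~\cite{FFRW12}, but the work then lies in those theorems. The proof
here needs none of these results. It consists of one cancellation, one
sum over points and one expectation, namely
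Equations~(\ref{eq:cancel}), (\ref{eq:points}) and~(\ref{eq:average}).

The tools are classical. Attaching its whole future to each Poisson
point is the marking idea in Kingman~\cite[Chapter~5]{Kin93}, and Foti
{\it et al.}~\cite{FFRW12} attach Bernoulli variables to the points of
a CRM in this way. Handling survival, motion and birth in one
generating functional, with survival depending on location, is standard
in multi-target tracking~\cite{Mah03,Wil12}. Our contribution is the
resulting short proof, together with the correction to the mixture
formula.

Section~\ref{sec:background} recalls CRMs and NRMs, and
Section~\ref{sec:ops} the operations on them. The theorem, its
extension and the correction are stated in Section~\ref{sec:prop}.
All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Here we fix the definitions, first for Poisson processes and then for
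the random measures built from them.

\subsection{Poisson processes}

\paragraph{Poisson Process:}
Let $\nu$ be a $\sigma$-finite measure on a measurable space
$\mathbb{S}$. A countable family $(\xi_k)$ of random points is a
Poisson process with mean measure $\nu$ if the counts
$N(A)=\#\{k:\xi_k\in A\}$ of disjoint measurable sets $A$ are
independent Poisson variables with means $\nu(A)$. A Poisson variable
with infinite mean equals $\infty$.

\medskip
The following standard lemma restates this definition in terms of
generating functions.

\begin{lemma}[Generating functional]\label{lem:gf}
The family $(\xi_k)$ is a Poisson process with mean measure $\nu$ if
and only if, for every measurable $g:\mathbb{S}\to[0,1]$,
\begin{equation}\label{eq:gf}
\E\prod_k\bigl(1-g(\xi_k)\bigr)=\exp\Bigl\{-\int g\,\dd\nu\Bigr\}.
\end{equation}
\end{lemma}

\subsection{Random measures and their normalization}

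\paragraph{Completely Random Measure:}
Let $\X$ be a measurable space, and let $\nu$ be a measure on
$(0,\infty)\times\X$ with $\int\min(t,1)\,\nu(\dd t,\dd x)<\infty$. The
CRM~\cite{Kin67} with {\em L\'evy measure} $\nu$ is
$\tilde\mu=\sum_kJ_k\delta_{x_k}$, where the {\em points} $(J_k,x_k)$
form a Poisson process with mean measure $\nu$. Its {\em mass}
$W=\tilde\mu(\X)$ is almost surely finite, because
$\E\sum_k\min(J_k,1)<\infty$.

\paragraph{Normalized Random Measure:}
The NRM of $\tilde\mu$ is $\mu=\tilde\mu/W$. If $\nu$ is an infinite
measure then $W>0$ almost surely. Subsampling may delete every point,
so we put $\mu=0$ when $W=0$. Thus $\tilde\mu=W\mu$ in all cases.

\section{Operations}\label{sec:ops}

We now recall the operations of~\cite[Section~3]{CBD12}. Fix a
measurable rate $q:\X\to[0,1]$ and a probability kernel $\cT$ on $\X$.
A point at location $\theta_k$ is subsampled with a {\em coin}
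$z_k\sim\mathrm{Bernoulli}(q(\theta_k))$ and relocated with a
{\em move} $\theta_k'\sim\cT(\theta_k,\cdot)$. Every point receives its
own independent draws at every application, even when two points share
a location.

\subsection{Operations on CRMs}

For $\tilde\mu=\sum_kJ_k\delta_{\theta_k}$, subsampling and point
transition are
\[
\tilde S^q(\tilde\mu)=\sum_kz_kJ_k\delta_{\theta_k},
\qquad
\tilde T(\tilde\mu)=\sum_kJ_k\delta_{\theta_k'}.
\]
Superposition of independent CRMs is their sum.

\subsection{Operations on NRMs}

Superposition weights NRMs by their masses, so each NRM has to carry
its mass with it. Let $\mu=\sum_kr_k\delta_{\theta_k}$, $\mu_1$ and
$\mu_2$ carry masses $W$, $W_1$ and $W_2$, and let $s=\sum_kz_kr_k$ be
the fraction of $\mu$ that subsampling retains.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
\hline
Operation & Result & Mass\\
\hline
Subsampling &
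$S^q(\mu)=\sum_{k:z_k=1}(r_k/s)\,\delta_{\theta_k}$ & $Ws$\\
Point transition &
$T(\mu)=\sum_kr_k\delta_{\theta_k'}$ & $W$\\
Superposition &
$\mu_1\oplus\mu_2=(W_1\mu_1+W_2\mu_2)/(W_1+W_2)$ & $W_1+W_2$\\
\hline
\end{tabular}
\end{center}
The last column is the total size of the jumps present after the
operation. These are the masses used in the proof in~\cite{CBD12}.
An empty sum is the zero measure.

\section{Properties of the Operations}\label{sec:prop}

We first state the theorem. We then remove its assumption on $q$ and
discuss the form of the mixture.

\subsection{Equivalence of the two chains}

Let $\tilde\mu_1,\tilde\mu_2,\ldots$ be independent CRMs with infinite
L\'evy measures $\nu_j$, masses $W_j$ and NRMs $\mu_j$. Starting from
$\mu_1'=\mu_1$ and $\tilde\mu_1'=\tilde\mu_1$, define for $m>1$
\begin{align}
\mu_m'&=T\bigl(S^q(\mu_{m-1}')\bigr)\oplus\mu_m,\label{eq:nrm}\\
\tilde\mu_m'&=\tilde T\bigl(\tilde S^q(\tilde\mu_{m-1}')\bigr)
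   +\tilde\mu_m.\label{eq:crm}
\end{align}
The laws of the coins and moves depend only on locations, so we can
run both chains with the same coins and moves, and we do so.

For $j\le m$, let $q^{m-j}\tilde\mu_j$ denote the part of $\tilde\mu_j$
formed by the points that survive to time $m$, taken at their birth
locations. Let $\mu_j^{(m-j)}$ be its normalization. Write $T^n$ for
$n$ successive point transitions and $\cT^n$ for the $n$-step kernel,
with $\cT^0(x,\cdot)=\delta_x$.

\begin{theorem}[Equivalence Theorem]\label{thm:main}
Suppose that $q$ is constant, or that there is no point transition,
meaning $\cT(x,\cdot)=\delta_x$. Then the following hold.
\begin{itemize}
\item[(a)] Almost surely, $\mu_m'=\tilde\mu_m'/\tilde\mu_m'(\X)$ for
all $m$. In particular, the two constructions give the same joint law
to the whole sequence.
\item[(b)] For each $m$, the measures $q^{m-j}\tilde\mu_j$, $j\le m$,
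are independent CRMs with L\'evy measures
$q(x)^{m-j}\nu_j(\dd t,\dd x)$, and almost surely
\begin{equation}\label{eq:mix}
\mu_m'=\sum_{j=1}^m
\frac{(q^{m-j}\tilde\mu_j)(\X)}{\sum_{i=1}^m(q^{m-i}\tilde\mu_i)(\X)}
\;T^{m-j}\bigl(\mu_j^{(m-j)}\bigr).
\end{equation}
\item[(c)] Each $\mu_m'$ is an NRM, because $\tilde\mu_m'$ is a CRM
with L\'evy measure
\[
\nu_m'(\dd t,\dd y)=\sum_{j=1}^m\int_{x\in\X}
\nu_j(\dd t,\dd x)\,q(x)^{m-j}\,\cT^{m-j}(x,\dd y).
\]
\end{itemize}
\end{theorem}

The two cases in the hypothesis are the theorem of~\cite{CBD12} and its
footnote. The proof uses the hypothesis in only one sentence, and it
can be dropped as follows.

\begin{corollary}[Arbitrary subsampling rates]\label{cor:general}
For any $q$ and $\cT$, let $K^n$ be the $n$-step iterate of the kernel
$K(x,B)=q(x)\cT(x,B)$. Put
\[
q_n(x)=K^n(x,\X),\qquad \cT_n(x,\cdot)=K^n(x,\cdot)/q_n(x),
\]
with $\cT_n(x,\cdot)=\delta_x$ where $q_n(x)=0$. Then
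Theorem~\ref{thm:main} holds with $q(x)^n$ replaced by $q_n(x)$, with
$\cT^n$ replaced by $\cT_n$, and with $T^n$ replaced by one point
transition with kernel $\cT_n$.
\end{corollary}

\subsection{The components of the mixture}

In~\cite{CBD12}, and again in~\cite[Theorem~2]{CDB12},
Equation~(\ref{eq:mix}) is printed with $T^{m-j}(\mu_j)$ as its $j$-th
component. If $\mu_j$ there stands for the normalization of
$q^{m-j}\tilde\mu_j$, or if $q=1$, this is exactly~(\ref{eq:mix}). If
it stands for the original NRM, the formula keeps points that have been
deleted. In general no choice of weights repairs this, even in
distribution and even for Dirichlet processes.

\begin{proposition}[The components must be subsampled]\label{prop:counter}
Let $\X=\mathbb{R}$, let $q\in(0,1)$ be constant, and let
\[
\nu_1=\nu_2=t^{-1}e^{-t}\,\dd t\;1_{[0,2)}(x)\,\dd x,
\qquad \cT(x,\cdot)=\delta_{x+2}.
\]
Let $c$ be any random variable in $[0,1]$, with any dependence on
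$(\mu_1,\mu_2)$. Then $\mu_2'$ and $c\,T(\mu_1)+(1-c)\mu_2$ have
different laws.
\end{proposition}

\paragraph{Remark.}
The discrepancy enters the proof in~\cite{CBD12} at the normalization
step, where the Bernoulli variables are dropped from the components
while their effect is kept in the weights. It does not affect the
equivalence of the two chains.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gf}]
Let $A_1,\ldots,A_r$ be disjoint sets of finite measure. For
$g=\sum_ia_i1_{A_i}$, Equation~(\ref{eq:gf}) reads
\[
\E\prod_i(1-a_i)^{N(A_i)}=\prod_ie^{-a_i\nu(A_i)}.
\]
By uniqueness of generating functions, this holds for all
$a_i\in[0,1]$ exactly when the $N(A_i)$ are independent Poisson
variables with means $\nu(A_i)$. Since $\nu$ is $\sigma$-finite, every
measurable set is an increasing limit of sets of finite measure, and
every $g$ is an increasing limit of such simple functions. Both
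conditions pass to these limits by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The cancellation.}
Let $W_m'$ be the mass carried by $\mu_m'$, and write
$\mu_{m-1}'=\sum_kr_k\delta_{\theta_k}$. The definitions in
Section~\ref{sec:ops} give
\begin{equation}\label{eq:cancel}
\begin{split}
W_m'\mu_m'
&=W_{m-1}'s\sum_{k:z_k=1}\frac{r_k}{s}\,\delta_{\theta_k'}+W_m\mu_m\\
&=\tilde T\bigl(\tilde S^q(W_{m-1}'\mu_{m-1}')\bigr)+\tilde\mu_m.
\end{split}
\end{equation}
So $W_m'\mu_m'$ starts at $\tilde\mu_1$ and obeys~(\ref{eq:crm}), and
hence equals $\tilde\mu_m'$. As $W_m'\ge W_m>0$ and $\mu_m'$ is a
probability measure, (a) follows.

\medskip
{\em The sum over points.}
Fix $m$, write $\tilde\mu_j=\sum_kJ_{jk}\delta_{x_{jk}}$, and let $n$
stand for $m-j$. Let every point go on tossing coins and moving after
its deletion, which has no effect on the chains. For the point $(j,k)$,
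let $Z_{jk}$ be the product of its first $n$ coins and $Y_{jk}$ its
location after $n$ moves. Under either hypothesis $q$ is constant along
each path. So, given the points at birth, all the variables
\[
Z_{jk}\sim\mathrm{Bernoulli}\bigl(q(x_{jk})^n\bigr),
\qquad Y_{jk}\sim\cT^n(x_{jk},\cdot)
\]
are independent. The point is present at time $m$ exactly when
$Z_{jk}=1$, and its jump never changes. Therefore
\begin{equation}\label{eq:points}
\tilde\mu_m'=\sum_{j=1}^m\sum_kZ_{jk}J_{jk}\delta_{Y_{jk}}.
\end{equation}
The inner sum is $q^n\tilde\mu_j=\sum_kZ_{jk}J_{jk}\delta_{x_{jk}}$
with each point moved $n$ times, so it equals
$(q^n\tilde\mu_j)(\X)\,T^n(\mu_j^{(n)})$. Dividing~(\ref{eq:points}) by
its mass and using (a) gives~(\ref{eq:mix}).

\medskip
{\em The expectation.}
For measurable $g(t,x,y)$ with values in $[0,1]$, put
$\bar g(t,x)=q(x)^n\int g(t,x,y)\,\cT^n(x,\dd y)$. Average first over
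the $Z_{jk}$ and $Y_{jk}$, and then apply Lemma~\ref{lem:gf}:
\begin{equation}\label{eq:average}
\begin{split}
\E\prod_k\bigl(1-Z_{jk}\,g(J_{jk},x_{jk},Y_{jk})\bigr)
&=\E\prod_k\bigl(1-\bar g(J_{jk},x_{jk})\bigr)\\
&=\exp\Bigl\{-\int\bar g\,\dd\nu_j\Bigr\}.
\end{split}
\end{equation}
When $g=g(t,x)$, this is~(\ref{eq:gf}) for the points of
$q^n\tilde\mu_j$ and the measure $q(x)^n\nu_j(\dd t,\dd x)$. Different
$j$ involve independent families of points, coins and moves, so (b) is
proved. When $g=g(t,y)$, the product of~(\ref{eq:average}) over
$j\le m$ is~(\ref{eq:gf}) for the points of $\tilde\mu_m'$ and the
measure $\nu_m'$, which proves (c). In both cases the new measure
integrates $\min(t,1)$, since $q\le1$, and so is $\sigma$-finite as
Lemma~\ref{lem:gf} requires.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The hypothesis of Theorem~\ref{thm:main} was used only to find the law
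of $(Z_{jk},Y_{jk})$. In general these pairs are still independent
given the points at birth. For a point born at $x$, the Markov property
gives
\[
P(Z_{jk}=1,\ Y_{jk}\in B)=K^n(x,B)=q_n(x)\,\cT_n(x,B).
\]
When $Z_{jk}=0$, the value of $Y_{jk}$ affects
neither~(\ref{eq:points}) nor~(\ref{eq:average}), so in that case
redraw it independently from $\cT_n(x,\cdot)$. Now
$Z_{jk}\sim\mathrm{Bernoulli}(q_n(x))$ and $Y_{jk}\sim\cT_n(x,\cdot)$
are independent, and the rest of the proof applies with the stated
replacements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $\alpha>0$, a CRM with L\'evy measure $\alpha\nu_1$ gives
independent masses to $A=[0,1)$ and $A=[1,2)$. By Lemma~\ref{lem:gf}
with $g(t,x)=(1-e^{-vt})1_A(x)$, each has Laplace transform
\[
\exp\Bigl\{-\alpha\int_0^\infty(1-e^{-vt})\,t^{-1}e^{-t}\,\dd t\Bigr\}
=(1+v)^{-\alpha}.
\]
They are therefore $\mathrm{Gamma}(\alpha,1)$ variables, and the NRM
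gives $[0,1)$ a $\mathrm{Beta}(\alpha,\alpha)$ probability.

For a measure $\lambda$ with $\lambda([2,4))>0$, put
$R(\lambda)=\lambda([2,3))/\lambda([2,4))$. Note that $\mu_2([2,4))=0$.
By Theorem~\ref{thm:main}(b), $\mu_2'([2,4))>0$ almost surely and
\[
R(\mu_2')=\mu_1^{(1)}([0,1))\sim\mathrm{Beta}(q,q).
\]
Suppose $\lambda=c\,T(\mu_1)+(1-c)\mu_2$ had the same law as $\mu_2'$.
Then $c=\lambda([2,4))>0$ almost surely, so $c$ cancels from the ratio
and
\[
R(\lambda)=\mu_1([0,1))\sim\mathrm{Beta}(1,1).
\]
This is a contradiction, since $q\ne1$.
\end{proof}

\end{document}
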